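\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Rate Loss of the Maximum Spanning Tree Algorithm for Group
Secret Key Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Ye and Reznik generate a group secret key in a pair-wise independent
network by repeatedly spending one bit on each edge of a maximum
spanning tree of the remaining pair-wise key lengths. We ask by what
factor this algorithm can fall short of the secret key capacity. In
the limit of long keys, its rate does not depend on how ties are
broken, and we obtain three results on that rate. 1) Over networks
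with at most $m$ terminals, the worst ratio of capacity to rate is
$\Theta(m^{4/5})$. 2) Over networks with at most $L$ links, it is
$\Theta(\sqrt{L}/\log L)$. 3) The algorithm achieves capacity for all
positive link rates on a given connected simple graph if and only if
each block of the graph is an edge, a cycle, $K_4$, $K_4$ less an
edge, or $K_{2,3}$. In particular, no rule for selecting among maximum
spanning trees makes the algorithm optimal on all networks.
\end{abstract}

\section{Introduction}

Maurer \cite{Mau93} and Ahlswede and Csisz\'{a}r \cite{AhlCsi93}
showed how two terminals can turn correlated observations into a
secret key by public discussion. Csisz\'{a}r and Narayan
\cite{CsiNar04} found the secret key capacity for any number of
terminals.

Ye and Reznik \cite{YeRez07} introduced the pair-wise independent
network and gave a group key algorithm for it. The terminals first
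establish pair-wise keys. They then find a maximum spanning tree for
the remaining key lengths, convert one bit from each of its edges into
one group bit, and repeat. The algorithm is optimal in the examples of
\cite{YeRez07}, provided that ties are broken well, and it is left
open there whether good tie-breaking always suffices. Nitinawarat
\emph{et al.} \cite{Nit10} later achieved the capacity with a maximum
packing of spanning trees, computed by other means (e.g.,
\cite{GabWes92}). That protocol has also been applied to quantum key
networks \cite{Tru25}.

When all the pair-wise keys have the same length, the algorithm of
\cite{YeRez07} coincides with the greedy tree packing analyzed by
Thorup \cite{Tho07}, and it is asymptotically optimal. The convergence
of that packing is well understood (see, e.g., \cite{HarQuaChe23},
\cite{VosChr24}, \cite{ArkKol25}). Those analyses start all the edges
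level with one another. With unequal lengths, the algorithm of
\cite{YeRez07} favors a long key even when that key crosses the
bottleneck of the network. We know of no earlier analysis of the
resulting loss.

In this paper, we determine how large the loss can be. By the
\emph{loss} we mean the capacity divided by the rate of the algorithm,
for a fixed network and a block length tending to infinity. We first
show that the loss is the same for all tie-breaking rules. The main
result is that its worst value for $m$ terminals is $\Theta(m^{4/5})$.
For comparison, an arbitrary choice of spanning trees loses at most a
factor $m-1$. We also show that the worst loss is
$\Theta(\sqrt{L}/\log L)$ for $L$ links, and $\Theta(\sqrt{m}/\log m)$
for planar networks. Finally, we list the graphs on which there is
never any loss, and we show that the supremum of the loss is exactly
$\kappa$ when the link rates are within a factor $\kappa$ of each
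other.

\section{Preliminaries}

Let $V=\{1,\cdots,m\}$, $m\geq 2$, be the set of terminals. Terminals
$i$ and $j$ observe $n$ independent repetitions of finite-valued
random variables $Y_{i,j}$ and $Y_{j,i}$, respectively, and the pairs
$(Y_{i,j},Y_{j,i})$, $i<j$, are mutually independent. The pair
$e=\{i,j\}$ is a \emph{link} if its weight
$w_e=I(Y_{i,j};Y_{j,i})$ is positive. The links form a simple graph
$G=(V,E)$, which we assume to be connected, and $L=|E|$. Every
positive weight vector on such a graph comes from some network.

For $x\in\mathbb{R}^E$ and $X\subseteq E$, write
$x(X)=\sum_{e\in X}x_e$. The \emph{cut} $\delta(Q)$ consists of the
edges leaving a nonempty proper subset $Q$ of $V$, and $\delta(\cP)$
consists of the edges between different parts of a partition $\cP$.
The capacity for a key shared by all the terminals is
\cite[Theorem 3.4]{Nit10}
\begin{equation}
C(w)=\min_{\cP:\,|\cP|\geq 2}\frac{w(\delta(\cP))}{|\cP|-1}.
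\label{capacity}
\end{equation}
By the theorem of Tutte and Nash-Williams (cf. \cite{Sch03}), $C(w)$
is also the largest value of a \emph{fractional packing}, i.e., the
largest sum of nonnegative coefficients on spanning trees that load
each edge $e$ by at most $w_e$.

The algorithm starts from pair-wise keys of lengths $k^{(n)}_e$,
$e\in E$, with $k^{(n)}_e/n\to w_e$. Each iteration selects any
maximum spanning tree for the current lengths, produces one group bit,
and subtracts 1 from the length of each edge of the tree. It stops
when the edges of positive length no longer connect $V$. Denote the
number of iterations by $N_n$. The secrecy of the resulting $N_n$ bits
is established in \cite{YeRez07}, \cite{Nit10}.

Recall that a spanning tree $T$ is maximum for $y\in\mathbb{R}^E$ if
and only if, for every $\theta$, it contains a maximal forest of
$\{e:y_e>\theta\}$ (cf. \cite{Sch03}). Such a tree has two properties.

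(T1) It contains a heaviest edge of every cut.

(T2) For every $\theta$, its edges with $y_e\leq\theta$ form a
spanning tree of the multigraph obtained from $G$ by contracting all
the edges with $y_e>\theta$.

A small network already settles the question left in \cite{YeRez07}.

\begin{example}
Take five terminals. The pairs $12$, $13$, $14$ share 2 bits each, the
pairs $15$, $25$ share 3 bits each, and the pairs $23$, $24$ share 6
bits each. Six group bits can be generated, using trees that consist
of $23$, $24$, one of $12,13,14$, and one of $15,25$. However, the
only maximum spanning tree is $\{23,24,15,25\}$. After the first
iteration, terminal 5 has just 4 bits left. Hence every run of the
algorithm yields at most 5 bits.
\end{example}

\section{A Continuous-Time Form of the Algorithm}

In this section, we identify the rate of the algorithm and prove two
estimates that will be used to bound it. The rate is the stopping time
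of a subgradient flow. The construction of the flow and the comparison
with it below are elementary instances of standard arguments for
monotone operators \cite{Bre73}. The connection between greedy
packings and points of least norm appears in \cite{HarQuaChe23}.

For $y\in\mathbb{R}^E$, let $F(y)$ be the convex hull of the indicator
vectors of the maximum spanning trees for $y$. It is the face of the
spanning tree polytope on which $\ip{y}{\cdot}$ is largest.

\begin{lemma}\label{flow}
There are finitely many times $0=t_0<t_1<\cdots<t_r=\infty$ and a
continuous path $y(t)$ with $y(0)=w$ such that the following holds.
Let $v_i$ be the point of least Euclidean norm in $F(y(t_i))$. For
$t_i<t<t_{i+1}$, we have $y'(t)=-v_i$ and
\begin{equation}
v_i\in F(y(t))=\arg\min_{f\in F(y(t_i))}\ip{v_i}{f}.
\label{face}
\end{equation}
If $t_{i+1}$ is finite, this face is contained in $F(y(t_{i+1}))$.
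\end{lemma}

\begin{IEEEproof}
Start at a point $y$, and let $v$ be the point of least norm in
$F(y)$. For small $s>0$, the face $F(y-sv)$ consists of the minimizers
of $\ip{v}{\cdot}$ on $F(y)$, and $v$ is one of them. Hence the set of
$s\geq0$ with $v\in F(y-sv)$ is a closed interval from $0$ to some
$s^*\in(0,\infty]$.

Suppose $f\in F(y-sv)$ for some $s\in(0,s^*)$. The affine function
$s\mapsto\ip{v-f}{y-sv}$ is nonnegative on the interval and has an
interior zero, so it vanishes identically. Thus the face is constant
on $(0,s^*)$ and is contained in the faces at the end points.

If $s^*$ is finite, restart at $y-s^*v$. The new face contains $v$,
and its point of least norm differs from $v$ by the maximality of
$s^*$. So the least norm strictly decreases at each restart. Since
there are finitely many faces, there are finitely many restarts.
\end{IEEEproof}

We call $-y_e'(t)\in[0,1]$ the \emph{speed} of $e$. Put
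\[
\beta(y)=\min_Q\ \max_{e\in\delta(Q)}y_e,
\]
which is positive exactly when the edges of positive weight connect
$V$. At all but finitely many times, the heaviest edges of a given cut
have equal speeds, and these speeds sum to at least 1 by (T1). Hence
$\beta(y(t))$ decreases at a rate of at least $1/L$. Let $R(w)$ be its
unique zero.

Before time $R(w)$, maximum spanning trees use only edges of positive
weight. So $y(t)\geq0$ for $t\leq R(w)$, and the path gives a
fractional packing of value $R(w)$. Thus $R(w)\leq C(w)$. Both
quantities scale linearly with $w$.

\begin{proposition}\label{limit}
For every choice of maximum spanning trees, $N_n/n\to R(w)$.
\end{proposition}

\begin{IEEEproof}
Let $k(t)$, $0\leq t\leq N_n$, interpolate the key lengths linearly
between iterations, and let $\bar y(t)=ny(t/n)$. For almost every $t$,
we have $\bar y'(t)=-v$ with $v\in F(\bar y(t))$, and $k'(t)=-\one_T$
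with $T$ maximum for $k(\lfloor t\rfloor)$. Therefore
\[
\ip{\one_T-v}{k(t)}\geq-(m-1),\qquad
\ip{\one_T-v}{\bar y(t)}\leq0.
\]
So $\|k(t)-\bar y(t)\|^2$ has derivative at most $2(m-1)$. Its initial
value is $o(n^2)$, and $N_n=O(n)$. It follows that
$k(N_n)/n-y(N_n/n)\to0$. Since $\beta(k(N_n))=0$ and $\beta$ is
Lipschitz, $\beta(y(N_n/n))\to0$. This gives $N_n/n\to R(w)$.
\end{IEEEproof}

The loss of the network is therefore
\[
\rho=C(w)/R(w).
\]
Our examples with a large loss rest on the next lemma.

\begin{lemma}\label{drain}
Let $X\subseteq\delta(Q)$, and suppose that $w_e\leq\theta$ for all
$e\in\delta(Q)\setminus X$. If
$\sum_{e\in X}(y_e(t)-\theta)^+\leq\Delta$, then
$y_e(t+\Delta)\leq\theta$ for all $e\in X$.
\end{lemma}

\begin{IEEEproof}
While the sum is positive, the heaviest edges of $\delta(Q)$ lie in
$X$ and exceed $\theta$. By (T1), the sum then decreases at a rate of
at least 1.
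\end{IEEEproof}

For upper bounds on $\rho$, \emph{we scale $w$ so that $R(w)=1$}, and
we use the following notation. Let $z=y(1)$ be the unused weight and
$u=w-z$ the used weight. Then $0\leq u_e\leq1$ and $u(E)=m-1$. For
$\theta\geq0$, let $\cP_\theta$ be the partition of $V$ into the
components of $\{e:z_e>\theta\}$. Its parts are the \emph{clusters at
level $\theta$}. The partition becomes finer as $\theta$ increases,
and $|\cP_0|\geq2$.

Let $D$ be the cut around one cluster at level 0, and let $W=w(D)$.
Every $e\in D$ has $z_e=0$ and $w_e=u_e\leq1$. By (\ref{capacity}),
\begin{equation}
\rho\leq W\leq m-1.
\label{trivial}
\end{equation}
This bound makes no use of the way in which trees are selected.

Call $\theta\in(0,1)$ \emph{regular} if it is none of the finitely
many numbers $y_e(t_i)$. We also count $\theta=1$ as regular. If
$e\in D$ and $\theta<w_e$ is regular, then $y_e(t)=\theta$ at exactly
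one time, and the speed of $e$ at that time is positive. Denote this
speed by $\sigma_e(\theta)$. For $\theta\geq w_e$, set
$\sigma_e(\theta)=w_e$. Define
\[
\Phi(\theta)=\sum_{e\in D}\frac{w_e^2}{\sigma_e(\theta)}.
\]
Different edges may pass a level at different times. The next lemma
shows that their speeds nevertheless obey a common budget.

\begin{lemma}\label{speed}
We have $\int_0^1\Phi(\theta)\,d\theta\leq W$. Moreover, if $\theta$
is regular and the ends of the edges of a nonempty set $X\subseteq D$
lie in $N$ clusters at level $\theta$, then
\begin{equation}
\sum_{e\in X}\sigma_e(\theta)\leq 2(N-1).
\label{budget}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The integral $\int_0^{w_e}d\theta/\sigma_e(\theta)$ is the amount of
time in $[0,1]$ during which $y_e$ moves. So $e$ contributes at most
$w_e^2+w_e(1-w_e)=w_e$ to $\int_0^1\Phi$.

At any time $t\leq1$, the edges with $y_e(t)>\theta$ include those
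with $z_e>\theta$. By (T2), the edges of a maximum spanning tree with
$y_e(t)\leq\theta$ form a forest on the clusters. Hence the tree
contains at most $N-1$ edges $e\in X$ with $w_e\leq\theta$.
Integrating over $t\in[0,1]$ shows that these edges contribute at most
$N-1$ to (\ref{budget}).

Group the other edges of $X$ into $X_1,\cdots,X_h$ according to the
times $\tau_1<\cdots<\tau_h$ at which they pass $\theta$. The speed
vector at time $\tau_j$ is an average of maximum spanning trees. So
one such tree $T_j$ has
$|T_j\cap X_j|\geq\sum_{e\in X_j}\sigma_e(\theta)$. At that time, all
the edges of $X_{j+1},\cdots,X_h$ exceed $\theta$. By (T2),
$T_j\cap X_j$ is a forest after these edges and the clusters are
contracted. Downward induction on $j$ shows that
$\bigcup_j(T_j\cap X_j)$ is a forest on the clusters. It therefore has
at most $N-1$ edges.
\end{IEEEproof}

\section{The General Case}

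In this section, we bound the loss in terms of the number of
terminals, and then construct networks that meet the bound up to a
constant factor. We have not tried to optimize the constants.

We keep the scaling $R(w)=1$. Give terminal $a$ the \emph{mass}
$\mu(a)=1+\sum_{e\ni a}u_e$. The total mass is $M=3m-2$. Let
$s_a(\theta)$ be the mass of the cluster of $a$ at level $\theta$,
which is nonincreasing in $\theta$, and put
\[
S_a(\theta)=\int_0^\theta s_a(\eta)\,d\eta,\qquad c=\frac{M}{\rho}.
\]
By (\ref{trivial}), $c\geq1$ and $M\leq cW$.

Two lemmas work against each other. The first says that clusters must
be large for the capacity to be high. The second says that, for the
cut $D$ to be exhausted by time 1, most of its edges cannot have large
clusters at both ends over a long range of levels.

\begin{lemma}\label{large}
For every terminal $a$ and every $\theta\geq0$,
\[
\rho\leq s_a(\theta)\,\bigl(1+S_a(\theta)\bigr).
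\]
\end{lemma}

\begin{IEEEproof}
Let $Q$ be the cluster of $a$ at level $\theta$. By (\ref{capacity}),
$\rho\leq u(\delta(Q))+z(\delta(Q))$. The first term is at most
$\mu(Q)=s_a(\theta)$. Every edge of $\delta(Q)$ has $z_e\leq\theta$,
so the second term equals
\[
\int_0^\theta\bigl|\{e\in\delta(Q):z_e>\eta\}\bigr|\,d\eta.
\]
An edge counted here joins $Q$ to a terminal in the cluster of $a$ at
level $\eta$. As $G$ is simple and every mass is at least 1, there are
at most $s_a(\theta)s_a(\eta)$ such edges.
\end{IEEEproof}

\begin{lemma}\label{small}
Let $x>0$ and $\lambda\geq1$. Label the two ends of each edge of $D$
as $a$ and $b$ in any way. Outside a subset of $D$ of weight at most
$23W/\lambda$, every edge of $D$ satisfies
\begin{equation}
\int_{\lambda^2c/x<\theta\leq1}
s_b(\theta)\,\one\{s_a(\theta)\geq x\}\,d\theta\leq\lambda^2c.
\label{oneend}
\end{equation}
\end{lemma}

\begin{IEEEproof}
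Let $l$ range over the integers $l\geq1$ with $2^l<2x/(\lambda^2c)$.
Choose a regular level $\theta_l\in(2^{-l-1},2^{-l})$ at which $\Phi$
is at most its average over that interval. By Lemma \ref{speed},
\begin{equation}
\sum_l2^{-l}\Phi(\theta_l)\leq2W.
\label{dyadic}
\end{equation}
Let $A_l$ be the set of edges of $D$ with $s_a(\theta_l)\geq x$. These
sets increase with $l$. The intervals $(2^{-l},2^{1-l}]$ cover the
range of integration in (\ref{oneend}), and the integrand is
nonincreasing. So the integral for an edge $e$ is at most
\[
J_e=\sum_l2^{-l}s_b(\theta_l)\,\one\{e\in A_l\}.
\]
For a cluster $Q$ at level $\theta_l$, let $A_{l,Q}$ be the set of
edges of $A_l$ with $b\in Q$. We discard edges in three steps.

{\bf Step 1}. Call $(l,Q)$ \emph{thin} if
$w(A_{l,Q})<\mu(Q)/(\lambda c)$, and discard $A_{l,Q}$ for every thin
pair. Among the clusters that occur in thin pairs, take those that are
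maximal under inclusion. They are disjoint. For each such $Q$, take
the largest $l$ for which $(l,Q)$ is thin. Any thin pair $(l',Q')$
with $Q'\subseteq Q$ has $l'\leq l$, because clusters grow with $l$.
Hence $A_{l',Q'}\subseteq A_{l,Q}$. The discarded weight is therefore
at most $M/(\lambda c)\leq W/\lambda$.

{\bf Step 2}. Call $(l,Q)$ \emph{crowded} if
$\sum_{e\in A_{l,Q}}\sigma_e(\theta_l)>4$, and discard $A_{l,Q}$ for
every crowded pair. Fix $l$. Let $N$ be the number of crowded
clusters, let $X_l$ be the union of their sets $A_{l,Q}$, and let
$\Sigma=\sum_{e\in X_l}\sigma_e(\theta_l)$. At most $M/x$ clusters
have mass $x$ or more, so (\ref{budget}) gives
\[
4N\leq\Sigma\leq2N+2M/x.
\]
Thus $\Sigma\leq4M/x$. By the Cauchy--Schwarz inequality and
(\ref{dyadic}),
\[
w(X_l)^2\leq\Sigma\,\Phi(\theta_l)\leq8\cdot2^lMW/x.
\]
For the largest $l$, the right side is at most
$16MW/(\lambda^2c)\leq16W^2/\lambda^2$. Summing a geometric series
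with ratio $2^{-1/2}$ gives $\sum_lw(X_l)\leq14W/\lambda$.

{\bf Step 3}. If a remaining edge lies in $A_{l,Q}$, then $(l,Q)$ is
neither thin nor crowded. Hence
$s_b(\theta_l)\leq\lambda c\,w(A_{l,Q})$ and, by the Cauchy--Schwarz
inequality,
\[
w(A_{l,Q})^2\leq4\sum_{e\in A_{l,Q}}\frac{w_e^2}{\sigma_e(\theta_l)}.
\]
Summing over these pairs $(l,Q)$, we obtain
\[
\sum_{e\ {\rm remaining}}w_eJ_e
\leq4\lambda c\sum_l2^{-l}\Phi(\theta_l)\leq8\lambda cW.
\]
So the remaining edges with $J_e>\lambda^2c$ have weight at most
$8W/\lambda$, and we discard them as well. The three steps discard a
weight of at most $23W/\lambda$.
\end{IEEEproof}

\begin{proposition}\label{terminals}
Every network with $m$ terminals has $\rho\leq2100\,m^{4/5}$.
\end{proposition}

\begin{IEEEproof}
Put $\lambda=300$ and $x=\rho/(3\lambda c)$. For $i\geq1$, put
$x_i=2^{-i}M$ and $\lambda_i=2^{i/4}\lambda$. Apply Lemma \ref{small}
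to $(x,\lambda)$ and to every $(x_i,\lambda_i)$, each time with one
labeling and with its reverse. Also discard the edges of $D$ whose
ends both lie in clusters of mass above $\lambda c$ at level 1. By
(\ref{budget}) with $\theta=1$, these have weight at most
$2M/(\lambda c)\leq2W/\lambda$. The total weight discarded is at most
\[
\Bigl(2+46+46\sum_{i\geq1}2^{-i/4}\Bigr)\frac{W}{\lambda}<W.
\]
Fix a surviving edge, and name its ends $a$, $b$ so that
$s_a(1)\leq\lambda c$.

First we bound $\int_0^1s_as_b$. Consider the levels at which
$s_b\leq s_a$ and $x_i<s_a\leq2x_i$. Those with
$\theta\leq\lambda_i^2c/x_i$ contribute at most $4x_i\lambda_i^2c$,
since $s_as_b\leq4x_i^2$. The others contribute at most
$2x_i\lambda_i^2c$, by (\ref{oneend}). The same holds with $a$ and $b$
exchanged. Hence
\begin{equation}
\int_0^1s_as_b\,d\theta\leq12\lambda^2Mc\sum_{i\geq1}2^{-i/2}
\leq29\lambda^2Mc.
\label{product}
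\end{equation}

We now show that
\begin{equation}
\rho^2\leq180\lambda^5Mc^3.
\label{goal}
\end{equation}
If $x^2<2\lambda^2Mc$, then $\rho^2<18\lambda^4Mc^3$, and (\ref{goal})
holds. So assume that $x^2\geq2\lambda^2Mc$. In particular $x\geq1$.
Lemma \ref{large} at level 1 gives $1+S_a(1)\geq3x$, so
$S_a(1)\geq2x$.

Choose $\theta\in(0,1)$ with $S_a(\theta)=x$. Since
$\int_\theta^1s_a\geq x$ and $s_a$ is nonincreasing, we have
$s_a\geq x$ on $[0,\theta]$. Also $x\leq\theta M$, and so
$\theta/2\geq x/(2M)\geq\lambda^2c/x$. Restricting (\ref{oneend}) to
the interval $(\theta/2,\theta]$ yields
\begin{equation}
\theta\,s_b(\theta)\leq2\lambda^2c.
\label{otherend}
\end{equation}
Both $s_a$ and $s_b$ are nonincreasing. Chebyshev's integral
inequality and (\ref{product}) therefore give
\[
xS_b(\theta)=S_a(\theta)S_b(\theta)
\leq\theta\int_0^\theta s_as_b\leq29\lambda^2Mc\,\theta.
\]
Apply Lemma \ref{large} to $b$, and use $x\leq\theta M$ and
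(\ref{otherend}):
\begin{eqnarray*}
x\rho&\leq&s_b(\theta)\bigl(x+xS_b(\theta)\bigr)\\
&\leq&\theta s_b(\theta)\,(M+29\lambda^2Mc)\ \leq\ 60\lambda^4Mc^2.
\end{eqnarray*}
This is (\ref{goal}). Substituting $c=M/\rho$ and $M<3m$, we find
\[
\rho^5\leq180\cdot81\,\lambda^5m^4<(7\lambda)^5m^4,
\]
as required.
\end{IEEEproof}

The following network attains this order. Its bottleneck is drained
first because of small groups on one side, and then because of larger
groups on the other side.

\begin{example}\label{dense}
Let $q\geq2$ be an integer and $m=2q^5$. The left side consists of
$q^4$ groups of $q$ terminals, and the right side of $q^2$ groups of
$q^3$ terminals. Each group is connected by a tree whose edges have
weight $q^4$. Any two left terminals in different groups are joined
with weight $2/q^2$. Any two right terminals in different groups are
joined with weight $2/q^4$. Finally, $q^4$ \emph{cross edges} of
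weight 1 join the two sides, so that each left group meets one of them
and each right group meets $q^2$ of them.

By symmetry, a complete graph on $N$ vertices with weight $g$ on each
pair has a fractional packing of value $Ng/2$. When the groups are
contracted, the left side has $(N,g)=(q^4,2)$ and the right side has
$(N,g)=(q^2,2q^2)$. So each side has a packing of value $q^4$. Joining
trees of the two sides by single cross edges gives $C(w)\geq q^4$.

Apply Lemma \ref{drain} to the cuts around the left groups. By time 1,
every cross edge has weight at most $2/q^2$. Next apply it to the cuts
around the right groups. By time 3, every cross edge has weight at
most $2/q^4$. The cut between the two sides then has weight at most 2,
and it is exhausted by time 5. Hence $R(w)\leq5$, and
\[
\rho\geq q^4/5=\tfrac15(m/2)^{4/5}.
\]
\end{example}

\begin{corollary}
The supremum of the loss over networks with at most $m$ terminals is
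$\Theta(m^{4/5})$.
\end{corollary}

\section{The Sparse Case}

The network of Example \ref{dense} has on the order of $m^2$ links. We
now bound the loss in terms of the number of links, and show that
planar networks meet the bound up to a constant factor.

\begin{proposition}\label{links}
Every network with $L$ links satisfies $\rho\ln(\rho/4)\leq2\sqrt{L}$.
\end{proposition}

\begin{IEEEproof}
We may assume that $R(w)=1$ and $\rho>4$. Put $\theta_0=4/\rho$ and
$\nu(\theta)=|\cP_\theta|-1\geq1$. By the Cauchy--Schwarz inequality
and (\ref{budget}), $W^2\leq2\nu(\theta)\Phi(\theta)$ at regular
levels. Lemma \ref{speed} and (\ref{trivial}) then give
\begin{equation}
\int_0^1\frac{d\theta}{\nu(\theta)}\leq\frac{2}{W}\leq\frac{2}{\rho}.
\label{harmonic}
\end{equation}

Let $\theta\geq\theta_0$. If $z_e\leq\theta$, then the last
$\min(u_e,\theta)\geq\theta_0u_e$ units taken from $e$ before time 1
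are taken while its weight is at most $2\theta$. By (T2), a maximum
spanning tree at a time $t\leq1$ has at most $\nu(2\theta)$ edges of
such a weight. Hence
$\sum_{e:z_e\leq\theta}u_e\leq\nu(2\theta)/\theta_0$. Applying
(\ref{capacity}) to $\cP_\theta$, we obtain
\[
\rho\,\nu(\theta)\leq\sum_{e:\,z_e\leq\theta}z_e
+\frac{\rho}{4}\,\nu(2\theta).
\]
Integrate this against $\theta^{-2}d\theta$ over $[\theta_0,\infty)$,
and write $J=\int_{\theta_0}^\infty\nu(\theta)\theta^{-2}d\theta$,
which is finite. Each edge contributes at most 1 to the first term on
the right, and the second term contributes at most $\rho J/2$. So
$J\leq2L/\rho$. With (\ref{harmonic}) and the Cauchy--Schwarz
inequality,
\[
\ln^2\frac{\rho}{4}
=\Bigl(\int_{\theta_0}^1\frac{d\theta}{\theta}\Bigr)^2
\leq J\int_0^1\frac{d\theta}{\nu(\theta)}\leq\frac{4L}{\rho^2}.
\]
\end{IEEEproof}

\begin{example}
Let $k\geq1$, and put $\gamma_l=2^{-l}/k$. Join a hub to each of the
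terminals $1,\cdots,2^k$ by a \emph{spoke} of weight 1. A dyadic
interval of size $2^l$ is a set of these terminals of the form
$\{j2^l+1,\cdots,(j+1)2^l\}$. For each such interval with
$1\leq l\leq k$, join its two middle terminals by $k2^{k+l}$ paths of
length two, through new terminals. Each path has a light edge of
weight $\gamma_l$ and a heavy edge of weight $2^k$. The graph is
planar, and
\[
m=k^24^k+2^k+1,\qquad L=2k^24^k+2^k.
\]

The light edges of each interval have total weight $2^k$, and so do
the spokes. All the heavy edges, one light edge for each interval, and
one spoke form a spanning tree. Hence $C(w)\geq2^k$.

For $0\leq l<k$, consider a dyadic interval of size $2^l$ together
with the new terminals attached to it by heavy edges. Its cut consists
of $2^l$ spokes and of light edges of weight at most $\gamma_{l+1}$.
By Lemma \ref{drain}, all the spokes have weight at most $\gamma_1$ by
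time 1. For $1\leq l<k$, a further time $2^l\gamma_l=1/k$ lowers this
bound from $\gamma_l$ to $\gamma_{l+1}$. After a last period of
$2^k\gamma_k=1/k$, the hub is cut off. Thus $R(w)\leq2$ and
$\rho\geq2^{k-1}$.
\end{example}

A planar network has $L\leq3m$. Combining this with Proposition
\ref{links} and the example gives the following.

\begin{corollary}
The supremum of the loss is $\Theta(\sqrt{L}/\log L)$ over networks
with at most $L$ links, and $\Theta(\sqrt{m}/\log m)$ over planar
networks with at most $m$ terminals.
\end{corollary}

\section{The Lossless Case}

In this section, we ask when the algorithm can safely be used. We
first restrict the weights, and then the graph. The case $\kappa=1$ of
the next proposition is known from \cite{Tho07}.

\begin{proposition}
Let $\kappa\geq1$. The supremum of the loss over all networks with
$\max_ew_e\leq\kappa\min_ew_e$ is $\kappa$.
\end{proposition}

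\begin{IEEEproof}
Let $C_1$ be the value of (\ref{capacity}) for unit weights on $G$.
Let $X$ be the set of lightest edges at time $t$, and let $p$ be the
number of components of $G-X$. Every maximum spanning tree has exactly
$p-1$ edges in $X$, and $|X|\geq C_1(p-1)$. At all but finitely many
times the edges of $X$ have equal speeds, so $\min_ey_e(t)$ decreases
at a rate of at most $1/C_1$. Hence $R(w)\geq C_1\min_ew_e$, while
$C(w)\leq C_1\max_ew_e$.

Conversely, take two complete graphs with unit weights, each on at
least $2j\kappa$ terminals. Join them by a matching of $j$ edges of
weight $\kappa$. Then $C(w)\geq j\kappa$. By Lemma \ref{drain},
applied to single terminals, the matching edges have weight at most 1
by time $\kappa$. So $R(w)\leq\kappa+j$, and the loss tends to
$\kappa$ as $j\to\infty$.
\end{IEEEproof}

We need some more terms from graph theory. A \emph{minor} is a
multigraph obtained by deletions and contractions. Two distinct edges
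lie in the same \emph{block} if they lie on a common cycle, so a loop
or a bridge is a block by itself. A connected multigraph with one
block is \emph{nonseparable}. It is \emph{balanced} if its spanning
tree polytope contains a constant vector.

\begin{proposition}\label{graphs}
Let $G$ be a connected simple graph. Then $R(w)=C(w)$ for all positive
$w$ if and only if each block of $G$ is an edge, a cycle, $K_4$, $K_4$
less an edge, or $K_{2,3}$.
\end{proposition}

\begin{IEEEproof}
Suppose first that every block is on the list. A nonseparable minor of
$G$ is a minor of one block. It is therefore a cycle (possibly a
loop), a bundle of one or more parallel edges, $K_4$, $K_{2,3}$, a
triangle with one or two doubled sides, or $K_4$ less an edge. The
first four are edge-transitive, and hence balanced. The other three
are balanced with the constants $1/2$, $2/5$ and $3/5$, respectively.

Fix $y$. For each value $\theta$ taken by $y$, contract the edges
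heavier than $\theta$ and delete those lighter than $\theta$. The
maximum spanning trees for $y$ are exactly the unions of one spanning
tree from each block of each of these minors. So $F(y)$ is a product
of spanning tree polytopes of balanced multigraphs. The coordinate sum
is fixed on each factor. Hence the point $v$ of least norm is constant
on each factor, and $\ip{v}{\cdot}$ is constant on $F(y)$.

By Lemma \ref{flow}, the face $F(y(t))$ can then only grow with $t$.
So every tree used before time $R(w)$ is maximum for $z=y(R(w))$. Let
$\cP$ be the partition into the components of $\{e:z_e>0\}$. By (T2),
each of these trees has exactly $|\cP|-1$ edges in $\delta(\cP)$. As
$z$ vanishes on $\delta(\cP)$, we get
$w(\delta(\cP))=(|\cP|-1)R(w)$. Thus $C(w)\leq R(w)$.

Now suppose that a block $B$ is not on the list. Then $B$ is
2-connected, is not a cycle, and has at least five vertices. We claim
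that it has one of two minors: $H_1$, a triangle with one side
tripled, or $H_2$, a 4-cycle with one side doubled.

If $B$ has a cycle of length at least five, then some path outside the
cycle joins two of its vertices. One of the two arcs between these
vertices has at least three edges, which gives $H_2$. Otherwise a
longest cycle has length four. By 2-connectivity, each other vertex
lies on an outside path between two vertices of the cycle. To avoid a
longer cycle, this path must have length two and opposite ends, and
all these paths must have the same ends. So $B$ has a spanning
$K_{2,p}$ with $p\geq3$. An edge within the side of size $p$ would
create a 5-cycle. Since $B\neq K_{2,3}$, the two vertices of the other
side are joined by four internally disjoint paths, at least one of
length two. This gives $H_1$.

Because $G$ is connected, the minor can be realized by a partition of
$V$ into connected sets $V_i$ and by selected edges between them. Give
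weight 6 to the edges inside these sets, and a small weight
$\epsilon>0$ to the unselected edges between them.

For $H_1$, give weight 2 to the three selected edges between $V_1$ and
$V_2$, and weight 3 to the two selected edges at $V_3$. Trees with one
edge of each kind show that $C(w)\geq6$. By Lemma \ref{drain} for
$\delta(V_1)$ and $\delta(V_2)$, the two edges at $V_3$ have weight at
most 2 by time 1. The cut $\delta(V_3)$ then gives
$R(w)\leq5+L\epsilon$.

For $H_2$, give weight 3 to the two selected edges between $V_4$ and
$V_1$, and weight 4 to the three selected edges along
$V_1,V_2,V_3,V_4$. Trees with one edge of the first kind and two of
the second show that $C(w)\geq6$. By Lemma \ref{drain} for
$\delta(V_1)$, $\delta(V_1\cup V_2)$ and $\delta(V_4)$, the three
edges of the second kind have weight at most 3 by time 1. Every
spanning tree crosses the partition $\{V_1\cup V_4,V_2,V_3\}$ at least
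twice, so $R(w)\leq1+(9+L\epsilon)/2$.

In both cases, $R(w)<C(w)$ when $\epsilon<1/L$.
\end{IEEEproof}

\begin{corollary}
On every network with at most four terminals, the rate of the
algorithm equals the capacity, whatever the tie-breaking. For each
$m\geq5$, there is a network with $m$ terminals on which the rate is
below the capacity for every tie-breaking rule.
\end{corollary}

Each example in \cite{YeRez07} has either three terminals or equal
weights, which explains why none of them shows a loss in rate. The
orders in Corollaries 1 and 2 are exact, but the leading constants
remain to be found.

\end{document}
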